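\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathrm{sym}}

\begin{document}
\title{Exact Total Variation Bounds for Finitely Exchangeable Networks and Optimal Rates for Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $m$ nodes of an exchangeable network on $r$ nodes are known to be within total variation distance $1-(r)_m/r^m$ of an infinitely exchangeable network, where $(r)_m=r!/(r-m)!$. We show that networks without self-ties never attain this bound, and that the exact worst case is $1-(r)_m/(r^m-r)$ for all $2\le m\le r$. For simple graphs, the threshold for attaining the new bound is $m/r=1/2$. For separately exchangeable arrays over an alphabet of prime power size, we determine the order of the worst-case distance for every shape.\newline

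\textbf{Keywords:} Finite exchangeability, de Finetti theorem, networks, inducibility, sampling without replacement
\end{abstract}

\newpage
\tableofcontents

\newpage
\section{Introduction}
Symmetry of an infinite family of random variables forces a latent variable structure. An infinite exchangeable sequence is a mixture of i.i.d.\ sequences \citep{definetti}. An infinite array whose law is unchanged when one permutation is applied to both rows and columns can be generated as
\[
X_{ij}=f(\alpha,u_i,u_j,\lambda_{\{i,j\}})
\]
from independent uniform variables \citep{hoover,aldous81}. Many statistical models for relational data start from this representation.

In a finite population these representations hold only approximately. Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $(r)_m=r!/(r-m)!$. \citet{df} proved that $m$ terms of an exchangeable sequence of length $r$ are within
\[
\beta(m,r)=1-\frac{(r)_m}{r^m}
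\]
of an i.i.d.\ mixture. Responding to Problem 15.10 of \citet{aldous85}, \citet{va} gave the same bound for jointly exchangeable arrays and a product version for separately exchangeable arrays, and stated that both are sharp. The later treatments of \citet{lrs} and \citet{lc} also give bounds of this birthday type.

That sharpness is inherited from sequences over a large alphabet, which can be written on the diagonal of a square array. A network of trade or friendship has no diagonal entries, and this changes the answer. Consider the example in the introduction of \citet{va}: two nodes joined by one arc whose direction is chosen by a fair coin. Its two entries are not conditionally i.i.d., and $\beta(2,2)=1/2$. It is nevertheless the restriction of an infinite tournament with independent fair orientations, so its distance from the infinitely exchangeable networks is zero.

In Section~\ref{sec:net} we prove that the exact worst-case distance for networks is
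\[
\gamma(m,r)=1-\frac{(r)_m}{r^m-r}\qquad(2\le m\le r).
\]
For example, $\gamma(2,r)=0$ and $\gamma(3,r)=3/(r+1)$. We always have $\gamma<\beta$, although the difference is small for large $m$. Most of the work goes into showing that no further improvement is possible for any pair $(m,r)$. We also prove that undirected networks attain $\gamma$ when $m\ge7$, and that with $c$ possible edge values the threshold for attaining it is $m/r=1/c$.

The closest earlier results concern inducibility, the largest density with which a given structure can occur in a large one. Our upper bound uses the iterated blow-up of \citet{pg}. When $m=r$, our lower bounds are statements about inducibility. These were proved for rainbow tournaments with $r\ge4$ by \citet{mr}, for rainbow cliques with $r\ge11$ by \citet{cmm}, and for large random graphs by \citet{fhl} and \citet{yuster}. Our contribution is the range $m<r$, in which all $m$-node substructures must be counted together. We follow the counting scheme of \citet{mr} and combine it with a clique inequality of \citet{ss} and \citet{fr}.

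Section~\ref{sec:arr} treats separately exchangeable arrays over a finite alphabet. There the birthday bound can be too large by an unbounded factor, and we find the correct order for every shape when the alphabet size is a prime power. The Discussion records two consequences and the cases left open. The Appendix contains the technical lemmas.

\section{Exact total variation bounds for networks}\label{sec:net}
A \emph{network} on a node set $V$ is an array $(X_{uv})$ indexed by the ordered pairs of distinct nodes, with entries in a measurable space. It is \emph{undirected} if $X_{uv}=X_{vu}$. A random network is \emph{exchangeable} if its law is invariant under finite permutations of the nodes. Put $[r]=\{1,\dots,r\}$. A law on networks on $[m]$ is \emph{$r$-extendible}, or \emph{infinitely extendible}, if it is a marginal of an exchangeable network on $[r]$, or on $\mathbb N$. Define
\[
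\Delta(m,r)=\sup_P\inf_Q\|P-Q\|,
\]
where $P$ ranges over the $r$-extendible laws with any state space, and $Q$ over the infinitely extendible laws with the same state space. Define $\Delta^{\sym}$ in the same way for undirected networks, and $\Delta^{\sym}_c$ for undirected networks with entries in $[c]$. Thus $\Delta_2^{\sym}$ refers to simple graphs.

We begin with the known bound. It appears as $2\beta$ in the original, where the norm is twice ours.

\begin{thm}[\citet{va}, Theorem 2]\label{thm:old}
For $2\le m\le r$, $\Delta(m,r)\le\beta(m,r)$.
\end{thm}
\begin{proof}[Proof outline]
Sample infinitely many nodes from $[r]$ with replacement, and give a fixed value to each pair that repeats a node. The first $m$ draws are distinct with probability $1-\beta(m,r)$, as in \citet{freedman}, and on that event the sampled network has the required law.
\end{proof}

This construction makes no use of the pairs that repeat a node. We improve it by letting such a pair draw again.

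\begin{thm}[Exact distance for networks]\label{thm:main}
Let $2\le m\le r$.
\begin{enumerate}
\item[(a)] For every exchangeable network $X$ on $[r]$ there is an exchangeable network $Y$ on $\mathbb N$, not depending on $m$ and undirected if $X$ is, such that their laws $P$ and $Q$ on $[m]$ satisfy
\[
Q(A)\ge(1-\gamma(m,r))P(A)\quad\text{for every event }A.
\]
In particular, $\|P-Q\|\le\gamma(m,r)$.
\item[(b)] $\Delta(m,r)=\gamma(m,r)$, and this value is attained with $r$ symbols.
\item[(c)] If $m\ge7$, then $\Delta^{\sym}(m,r)=\gamma(m,r)$.
\end{enumerate}
\end{thm}
\begin{proof}
Give each $i\in\mathbb N$ a sequence of digits $\omega_i(1),\omega_i(2),\dots$, all uniform on $[r]$ and independent of one another and of $X$. For $i\ne j$ let $T_{ij}$ be the first position at which $\omega_i$ and $\omega_j$ differ, and set
\[
Y_{ij}=X_{\omega_i(T_{ij}),\,\omega_j(T_{ij})}.
\]
This almost surely defines an exchangeable network. Let $T$ be the first position at which $\omega_1,\dots,\omega_m$ are not all equal. The word $(\omega_1(T),\dots,\omega_m(T))$ is uniform on the $r^m-r$ nonconstant words, so its letters are distinct with probability $1-\gamma$. On that event $T_{ij}=T$ for all distinct $i,j\le m$, and the conditional law of $Y$ on $[m]$ is $P$. This proves (a).

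For the lower bounds, fix a deterministic network $G$ on $[r]$ with a finite alphabet. Let $P^G$ be the law on $[m]$ of a uniform relabelling of $G$, and let $A$ be its support. Let $F$ be a finite network with the same alphabet. Call an $m$-tuple of distinct nodes of $F$ a \emph{copy} if there is an injection $\ell$ from these nodes to $[r]$ such that
\[
F(u,v)=G(\ell(u),\ell(v))\quad\text{for all distinct }u,v\text{ in the tuple}.
\]
We call $\ell$ a \emph{labelling}. For a probability vector $w$ on the nodes of $F$, let $\Lambda_F(w)$ be the probability that $m$ independent draws from $w$ form a copy. Suppose that
\begin{equation}\label{eq:star}
\limsup_{N\to\infty}\ \max_{F\text{ on }[N]}\Lambda_F(\mathrm{unif})\le1-\gamma(m,r).
\end{equation}
Let $Q$ be the marginal of an infinite exchangeable network, and let $F$ be the restriction of that network to $[N]$. Then $\E\Lambda_F(\mathrm{unif})=Q(A)(N)_m/N^m$. Letting $N\to\infty$ gives $Q(A)\le1-\gamma$, and hence $\|P^G-Q\|\ge\gamma$.

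For (b) take $G(a,b)=a$. There is nothing to prove when $m=2$. Lemma~\ref{lem:labels} gives \eqref{eq:star} for $m\ge4$, and Lemma~\ref{lem:three} gives it for $m=3$. For (c) take $G(a,b)=\{a,b\}$ and apply Lemma~\ref{lem:labels}.
\end{proof}

The extremal networks just used have alphabets that grow with $r$. A fixed alphabet suffices once a large enough fraction of the nodes is observed.

\begin{thm}[Threshold for a fixed alphabet]\label{thm:threshold}
Fix $c\ge2$.
\begin{enumerate}
\item[(a)] If $3\le m\le(r-1)/c+1$, then $\Delta_c^{\sym}(m,r)<\gamma(m,r)$.
\item[(b)] If $r$ is sufficiently large and $r/c+3c\sqrt{r\log r}\le m\le r$, then $\Delta_c^{\sym}(m,r)=\gamma(m,r)$.
\end{enumerate}
\end{thm}
\begin{proof}
For (b), Lemma~\ref{lem:random} supplies an undirected $G$ with entries in $[c]$ that satisfies \eqref{eq:star}.

For (a), every $r$-extendible law is a mixture of the finitely many laws $P^G$. By convexity it suffices to treat each $G$ separately. For each node $y$, the Cauchy--Schwarz inequality gives at least $\frac12\{(r-1)^2/c-(r-1)\}$ unordered pairs of other nodes $a,b$ with $G(a,y)=G(b,y)$. Averaging over pairs, some $a_1\ne a_2$ agree on at least $(r-1)/c-1\ge m-2$ other nodes. Choose $a_3,\dots,a_m$ among these. The network $B=(G(a_i,a_j))$ has positive probability under $P^G$.

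The construction in Theorem~\ref{thm:main} gives $Q=(1-\gamma)P^G+\gamma Q'$, where $Q'$ is the conditional law given that the word at position $T$ has a repeated letter. Consider the event that $X=G$, that the first digits are $(a_1,a_1,a_3,\dots,a_m)$, and that $(\omega_1(2),\omega_2(2))=(a_1,a_2)$. It has positive probability and produces $B$. Since $m\ge3$, it also forces $T=1$. Hence $Q'(B)>0$, and $\|P^G-Q\|=\gamma\|P^G-Q'\|<\gamma$.
\end{proof}

In the range of part (b) the distance is exponentially close to one. The theorem identifies exactly how much probability the two laws can always be made to share.

\section{Optimal total variation rates for general arrays}\label{sec:arr}
An array indexed by $[r_1]\times\dots\times[r_d]$ is \emph{separately exchangeable} if its law is invariant under permuting each axis on its own. For $\mathbf m\le\mathbf r$ let $\Delta_c(\mathbf m,\mathbf r)=\sup_P\inf_Q\|P-Q\|$. Here $P$ ranges over the laws of the $m_1\times\dots\times m_d$ corners of such arrays with entries in $[c]$, and $Q$ over the corresponding laws for infinite separately exchangeable arrays.

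The bound of \citet[Theorem 4 and Lemma 6]{va} is $1-\prod_i(1-\beta(m_i,r_i))$, which has order $\min\{1,\sum_im_i(m_i-1)/r_i\}$. For sequences, a finite alphabet is known to allow smaller bounds \citep{df,gjk}. We use the following result of \citet[Theorem 2.3]{stam}. If $H$ and $U$ are the laws of the colours in $m$ draws without and with replacement from $r$ balls of at most $K$ colours, then their relative entropy satisfies
\begin{equation}\label{eq:stam}
D(H\,\|\,U)\le\frac{(K-1)m(m-1)}{2(r-1)(r-m+1)}.
\end{equation}
The upper bound below applies \eqref{eq:stam} to each axis in turn. The lower bound requires an array that behaves like a balanced urn along one axis while remaining extendible along all the others.

\begin{thm}[Optimal rate for every shape]\label{thm:arrays}
Let $c\ge2$, and put
\[
M_i=\prod_{j\ne i}m_j,\qquad
\theta_i=\frac{m_i-1}{r_i}\min\{m_i,\,c^{M_i/2}\}.
\]
Then $\Delta_c(\mathbf m,\mathbf r)\le\min\{1,\sum_i\theta_i\}$. If $c$ is a prime power, then also
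\[
\Delta_c(\mathbf m,\mathbf r)\ge\kappa_c\min\{1,\max_i\theta_i\},
\]
where $\kappa_c>0$ depends only on $c$.
\end{thm}
\begin{proof}
For one urn and $K\ge2$ we claim that
\begin{equation}\label{eq:oneurn}
\|H-U\|\le\frac{m-1}{r}\min\{m,\sqrt K\}.
\end{equation}
Since $\|H-U\|\le\min\{1,\binom m2/r\}$, it is enough to prove the bound with $\sqrt K$ when $m\ge3$ and $(m-1)\sqrt K<r$. In that case $r-m+1>r(1-K^{-1/2})$, so Pinsker's inequality and \eqref{eq:stam} give
\[
\|H-U\|^2\le\frac{K(m-1)^2}{r^2}\cdot\frac{1+K^{-1/2}}4\cdot\frac m{m-1}\cdot\frac r{r-1}\le\frac{K(m-1)^2}{r^2}.
\]
Now build an infinite array by sampling indices with replacement on each axis. Sampling without replacement reproduces $P$. Pass from one scheme to the other one axis at a time. Given the array and the indices sampled on the other axes, the slices along axis $i$ form an urn of $r_i$ balls with at most $c^{M_i}$ colours. By \eqref{eq:oneurn}, step $i$ changes the law by at most $\theta_i$.

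For the lower bound, fix an axis with $m_i\ge2$ and omit the subscript $i$. Under any $Q$, the slices along this axis are a mixture of i.i.d.\ sequences, by de Finetti's theorem. Let $\kappa\le1$ be the constant of Lemma~\ref{lem:urn}.

Suppose first that $m<2\sqrt c/\kappa$. Take constant slices, with values drawn without replacement from a balanced urn of zeros and ones whose size is $r$ or $r+1$. The first two values are $0$ and $1$, in some order, with probability at least $1/2+1/(2r)$. Under an i.i.d.\ mixture this probability is at most $1/2$. This suffices because $\theta\le4c/(\kappa^2r)$.

Otherwise let $n\ge1$ be the largest integer with $n\le M$ and $c^{n/2}\le\kappa m/2$. Put $K=c^n$, so that
\[
\frac{\kappa}{2\sqrt c}\min\{m,c^{M/2}\}\le\sqrt K\le\frac{\kappa m}2.
\]
Let $R=c^t$ be the least power of $c$ with $R\ge\max\{r,2m\sqrt K\}$. Then $K$ divides $R$. List the points of $\mathbb F_c^t$ in uniformly random order as $x_1,\dots,x_R$. To each tuple $J$ of indices on the other axes, assign an independent uniform linear functional $L_J$ on $\mathbb F_c^t$. The array $X_{j,J}=L_J(x_j)$, $j\le r$, is separately exchangeable.

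Keep $n$ of the $M$ observed positions $J$. Their functionals are linearly dependent with probability at most $\sum_{l<n}c^{l-t}\le K/R$. When they are linearly independent, each vector in $\mathbb F_c^n$ is the image of exactly $R/K$ points. The retained slices are then drawn without replacement from a balanced urn. By Lemma~\ref{lem:urn}, every $Q$ satisfies
\[
\|P-Q\|\ge\frac{\kappa m\sqrt K-K}R\ge\frac{\kappa m\sqrt K}{2R}\ge\frac\kappa{2c}\min\Big\{\frac12,\frac{m\sqrt K}r\Big\}.
\]
The lower bound on $\sqrt K$ completes the proof.
\end{proof}

For binary $m\times n$ matrices that extend to $r\times q$, the worst-case distance is therefore within absolute constant factors of
\[
\min\Big\{1,\ \frac{m-1}r\min\{m,2^{n/2}\}+\frac{n-1}q\min\{n,2^{m/2}\}\Big\}.
\]
The row term has order $m/r$ when $n$ is bounded. It reaches the birthday order $m^2/r$ only when $n\ge2\log_2m-O(1)$.

\section{Discussion}
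We have found the exact finite de Finetti constant for networks, and the optimal rate for arrays over alphabets of prime power size. The first result also determines the worst case in relative entropy. Theorem~\ref{thm:main}(a) gives $D(P\,\|\,Q)\le-\log(1-\gamma)$. For the extremal $P^G$, every infinitely extendible $Q$ gives mass at most $1-\gamma$ to the support of $P^G$, so $D(P^G\,\|\,Q)\ge-\log(1-\gamma)$.

The construction also applies to jointly exchangeable arrays indexed by $d$-tuples of distinct nodes. Read each entry at the first position where its $d$ digits are distinct, and let $T$ be the first position where the $m$ digits take at least $d$ values. The same proof bounds the distance by the probability that a uniform word in $[r]^m$ has a repeated letter, given that it has at least $d$ different letters. This equals $\beta$ for $d=1$ and $\gamma$ for $d=2$. We do not know whether it is exact for $d\ge3$.

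Our proofs leave three other cases open. They do not determine $\Delta^{\sym}(m,r)$ for $3\le m\le6$, or the exact value of $\Delta_c^{\sym}$ below the threshold. They also do not give the lower bound of Theorem~\ref{thm:arrays} when $c$ is not a prime power.

\appendix
\section{Technical lemmas}
Write $\pi_j(R)=(R)_j/R^j$ and $\pi_j=\pi_j(r)$, and put $\lambda=\pi_m/\pi_2$. For $3\le m\le r$,
\begin{equation}\label{eq:pi}
\pi_m=\pi_{m-1}(r-1)\Big(1-\frac1r\Big)^{m-1}>\frac{\pi_{m-1}(r-1)}e,
\qquad
\pi_{m-2}(r-2)=\lambda\Big(\frac r{r-2}\Big)^{m-2}\le e^2\lambda.
\end{equation}
Let $\sigma_j$ denote the $j$th elementary symmetric polynomial. Maclaurin's inequality says that $(\sigma_j(x)/\binom Rj)^{1/j}$ is nonincreasing in $j$ for $x\in[0,\infty)^R$. Part (c) of the next lemma is due to \citet{ss} and \citet{fr}; we include its short proof.

\begin{lem}[Distinct draws and cliques]\label{lem:draws}
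Consider $j\ge2$ independent draws from a distribution on a finite set.
\begin{enumerate}
\item[(a)] Given $R\ge j$ disjoint categories of total mass $q$, the draws fall in $j$ different categories with probability at most $\pi_j(R)q^j$. If some $R-1$ of the categories have total mass at most $z$, this probability is also at most $ej\pi_j(R)qz^{j-1}$.
\item[(b)] If $j<r$, then draws from a distribution $x$ on $[r]$ are distinct with probability at most $(r+1)\pi_j\exp(-2j^2\|x-\mathrm{unif}\|^2/r)$.
\item[(c)] Suppose the set carries an $r$-partite graph, $j\le r$, and $t_j$ is the probability that the draws are distinct and pairwise adjacent. Then $t_2\le\pi_2$ and $t_j\le\pi_j(t_2/\pi_2)^{j/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The first bound is Maclaurin's inequality. For the second, at least $j-1$ draws must fall in different categories among the specified $R-1$. The probability is thus at most $jq\pi_{j-1}(R-1)z^{j-1}$, and $\pi_{j-1}(R-1)\le e\pi_j(R)$.

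(b) Put $\rho=j/r$ and $y=(1-\rho)\,\mathrm{unif}+\rho x$. Expanding the product gives $\prod_a(ry_a)\ge\rho^j(1-\rho)^{r-j}r^j\sigma_j(x)$. Also $\binom rj\rho^j(1-\rho)^{r-j}\ge1/(r+1)$, since $j$ is the binomial mode. Therefore
\[
j!\,\sigma_j(x)\le(r+1)\pi_j\prod_a(ry_a)=(r+1)\pi_je^{-rD(\mathrm{unif}\,\|\,y)}.
\]
Now apply Pinsker's inequality.

(c) Two draws fall in the same part with probability at least $1/r$, so $t_2\le\pi_2$. Regard $t_2$ and $t_j$ as polynomials in nonnegative weights of arbitrary total mass. Discard every node that has zero weight or has no neighbour of positive weight. If two remaining nodes are nonadjacent, both polynomials are affine in their two weights. Move these weights along the segment on which $t_2$ is constant. At one endpoint $t_j$ is no smaller and one of the weights is zero. Repetition leaves a clique on at most $r$ nodes, where the claim is Maclaurin's inequality.
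\end{proof}

Fix $G$ and $3\le m\le r$. If \eqref{eq:star} fails, then $\Lambda_F(w)>1-\gamma$ for some $F$ and $w$. Choose $w$ to maximize $\Lambda_F$, and delete the nodes of zero weight. We call the resulting pair $(F,w)$ a \emph{counterexample}. Let $V$ be its node set, let $p=\Lambda_F(w)>1-\gamma>\pi_m$, and let $v_1,\dots,v_m$ be independent draws from $w$. The polynomial $\Lambda_F$ is homogeneous of degree $m$, so the Lagrange condition at its maximum reads
\begin{equation}\label{eq:degree}
\Pr\{(u,v_2,\dots,v_m)\text{ is a copy}\}=p\qquad\text{for every }u\in V.
\end{equation}

Given $g:V\to[r]$, consider a pair $u,v$ with $g(u)\ne g(v)$. Call it \emph{regular} if $F(u,v)=G(g(u),g(v))$ and $F(v,u)=G(g(v),g(u))$, and \emph{defective} otherwise. A pair with $g(u)=g(v)$ is neither. Let $\delta$ be the probability that $v_1,v_2$ is defective. A copy is \emph{stray} if $g$ is not constant on it and not all its pairs are regular. A labelling $\ell$ \emph{mislabels} $u$ if $\ell(u)\ne g(u)$.

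\begin{lem}[Partition criterion]\label{lem:partition}
No counterexample admits a map $g$ with both of the following properties.
\begin{enumerate}
\item[(i)] The probability that $(v_1,\dots,v_m)$ is a copy with a labelling that mislabels $v_1$ is less than $p/2$.
\item[(ii)] The probability that $(v_1,\dots,v_m)$ is a stray copy is at most $\lambda\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $g$ has both properties. If $g$ were constant, every labelling would mislabel $v_1$ or $v_2$, contrary to (i) and symmetry. So the masses $x_a=w(g^{-1}(a))$ are all less than one.

By the maximality of $w$, the copies on which $g$ is constant have probability at most $p\sum_ax_a^m$. The regular pairs form an $r$-partite graph with $t_2=1-\sum_ax_a^2-\delta$. By Lemma~\ref{lem:draws}(c), the copies with all pairs regular have probability at most $\lambda t_2$. Adding the stray copies and using (ii), we obtain
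\begin{equation}\label{eq:recursion}
p\Big(1-\sum_ax_a^m\Big)\le\lambda\Big(1-\sum_ax_a^2\Big).
\end{equation}
Let $h(x)=1+x+\dots+x^{m-2}$. Then
\[
\frac{1-\sum_ax_a^m}{1-\sum_ax_a^2}=\frac{\sum_ax_a(1-x_a)h(x_a)}{\sum_ax_a(1-x_a)}.
\]
Under the weights $x_a(1-x_a)$, the mean of $x_a$ is $(\sigma_2-3\sigma_3)/(2\sigma_2)$. Maclaurin's inequality gives $3\sigma_3\le(1-2/r)\sigma_2$, so this mean is at least $1/r$. Since $h$ is increasing and convex, the displayed ratio is at least $h(1/r)$. Now \eqref{eq:recursion} gives
\[
p\le\frac\lambda{h(1/r)}=\frac{\pi_m}{1-r^{1-m}}=1-\gamma,
\]
a contradiction.
\end{proof}

In the next proof, the choice of $g$ and the count of defective pairs follow \citet{mr} and \citet{cmm}.

\begin{lem}[Networks that display their labels]\label{lem:labels}
Property \eqref{eq:star} holds for $G(a,b)=a$ when $4\le m\le r$, and for $G(a,b)=\{a,b\}$ when $7\le m\le r$.
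\end{lem}
\begin{proof}
We first show, for either $G$ and any $g$, that a stray copy has at least $m-2$ defective pairs. Fix a labelling $\ell$ of the copy. A regular pair satisfies $\{\ell(u),\ell(v)\}=\{g(u),g(v)\}$, so a mislabelled node $u$ can form a regular pair only with the node labelled $g(u)$. Some node $u$ is mislabelled, since otherwise all pairs would be regular.

Let $C$ consist of the nodes of the copy at which $g$ equals $g(u)$, and let $C'\ne\emptyset$ consist of the rest. Let $y$ be the node labelled $g(u)$, if there is one. All pairs between $C\setminus\{y\}$ and $C'\setminus\{y\}$ are defective. The first set contains $u$ and the two sizes sum to at least $m-1$, so there are at least $m-2$ such pairs unless $C'=\{y\}$. In that case $y$ is mislabelled, and at least $m-2$ of its $m-1$ pairs are defective. It follows that
\begin{equation}\label{eq:stray}
\Pr(\text{stray})\le\frac{m(m-1)}{2(m-2)}\,\delta\max_{u,v\text{ defective}}\Pr\{(u,v,v_3,\dots,v_m)\text{ is a copy}\}.
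\end{equation}

\emph{The case $G(a,b)=a$.} A pair with $F(u,v)=F(v,u)$ lies in no copy, so changing it destroys no copies. We may therefore take a counterexample in which $F(u,v)\ne F(v,u)$ for all pairs. For a node $u$ put $q_a=w\{v\ne u:F(u,v)=a\}$. Let $g(u)$ maximize $q_a$, and write $q_{g(u)}=1-z$.

If $u$ has label $a$ in a copy, then the other nodes $v$ have $F(u,v)=a$ and distinct values $F(v,u)\ne a$. By Lemma~\ref{lem:draws}(a), such copies contribute at most $\pi_{m-1}(r-1)q_a^{m-1}$ to \eqref{eq:degree}. Using $p>\pi_m$ and \eqref{eq:pi}, we get
\[
\Big(\sum_aq_a^3\Big)^{1/3}\ge\Big(\sum_aq_a^{m-1}\Big)^{1/(m-1)}>1-\frac1r.
\]
Since $\sum_aq_a\le1$, this gives $(1-z)^2>27/64$, so $z<1/2$. It also gives $(1-z)^3+z^3>(1-1/r)^3$, that is,
\[
z(1-z)<\frac1r-\frac1{r^2}+\frac1{3r^3}.
\]
For $r\ge4$ this inequality fails at $z=1.1/r$. Its left side increases on $[0,1/2]$, so $z<1.1/r$.

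The labels $a\ne g(u)$ thus contribute at most $\pi_{m-1}(r-1)z^{m-1}\le ep(0.275)^3<p/2$ to \eqref{eq:degree}. This is condition (i) of Lemma~\ref{lem:partition}.

Order a defective pair so that $a=F(u,v)\ne g(u)$. In a copy through this pair, the remaining nodes $y$ have $F(u,y)=a$ and distinct values $F(y,u)\notin\{a,F(v,u)\}$. Hence the maximum in \eqref{eq:stray} is at most
\[
\pi_{m-2}(r-2)\Big(\frac{1.1}r\Big)^{m-2}=\lambda\Big(\frac{1.1}{r-2}\Big)^{m-2}\le\lambda(0.55)^{m-2}.
\]
The factor $\frac{m(m-1)}{2(m-2)}(0.55)^{m-2}$ equals $0.9075$ at $m=4$ and decreases in $m$. So (ii) holds as well, contradicting Lemma~\ref{lem:partition}.

\emph{The case $G(a,b)=\{a,b\}$.} In a counterexample, put $q_a=w\{v\ne u:a\in F(u,v)\}$, so that $\sum_aq_a\le2$. Define $g(u)$ and $z$ as before. If $u$ has label $a$, the other nodes fall in different categories $\{v:F(u,v)=\{a,b\}\}$. Lemma~\ref{lem:draws}(a), \eqref{eq:pi} and \eqref{eq:degree} give
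\[
1/e<\sum_aq_a^{m-1}\le2(1-z)^5,
\]
and hence $z<0.3$.

For $a\ne g(u)$, the categories with $b\ne g(u)$ have total mass at most $z$. By the second bound in Lemma~\ref{lem:draws}(a), all these labels together contribute at most
\[
2e(m-1)(0.3)^{m-2}\pi_{m-1}(r-1)<0.08\,\pi_{m-1}(r-1)<p/2
\]
to \eqref{eq:degree}. This proves (i). It also shows that $(1-z)^{m-1}>1/e-0.08>(0.81)^6$, so $z<0.19$.

There are two ways to label a defective pair consistently with its entry, and each mislabels an endpoint. Apply the second bound in Lemma~\ref{lem:draws}(a) at that endpoint, with $j=m-2$, $R=r-2$ and $q\le1-z$. The function $(1-z)z^{m-3}$ increases on $[0,0.19]$, so \eqref{eq:pi} and \eqref{eq:stray} yield
\[
\Pr(\text{stray})\le e^3m(m-1)(0.81)(0.19)^{m-3}\lambda\delta.
\]
The coefficient of $\lambda\delta$ is below $0.9$ at $m=7$ and decreases in $m$. This proves (ii), again contradicting Lemma~\ref{lem:partition}.
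\end{proof}

\begin{lem}[Three nodes]\label{lem:three}
Property \eqref{eq:star} holds for $G(a,b)=a$ when $m=3\le r$.
\end{lem}
\begin{proof}
Here $1-\gamma=(r-2)/(r+1)$. As above, assume $F(u,v)\ne F(v,u)$ for all pairs.

If $r=4$, colour the pair $u,v$ by the perfect matching of $[4]$ that contains $\{F(u,v),F(v,u)\}$. Every copy becomes a triangle with three different colours. \citet{balogh} proved that in a three-colouring of the edges of $K_N$ such triangles have density at most $2/5+o(1)$. This is the required bound.

Let $r\ne4$. On antisymmetric $r\times r$ matrices define the nonnegative quadratic form
\[
\mathcal E(z)=\sum_{a<b<l}(z_{ab}+z_{bl}+z_{la})^2=r\sum_{a<b}z_{ab}^2-\sum_a\Big(\sum_bz_{ab}\Big)^2.
\]
The \emph{arc} from $a$ to $b$ is the matrix with $z_{ab}=1$, $z_{ba}=-1$ and zeros elsewhere. It has $\mathcal E=r-2$.

Every sum of three arcs has $\mathcal E\ge r-2$. For $r=3$ the value is the square of an odd integer. For $r\ge5$ there are three cases.
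\begin{itemize}
\item If two of the arcs cancel, the sum is an arc.
\item If the arcs lie on three different pairs, then $\mathcal E\ge3r-12\ge r-2$.
\item Otherwise an arc is repeated without cancellation, and $\mathcal E\ge5r-18\ge r-2$.
\end{itemize}
A directed triangle has $\mathcal E=3r$.

Let $z^{uv}$ be the arc from $F(u,v)$ to $F(v,u)$, and put $z^{uu}=0$. Then $z^{vu}=-z^{uv}$. For independent uniform nodes $u,v,y\in[N]$, expanding the quadratic form gives
\[
\E\,\mathcal E(z^{uv}+z^{vy}+z^{yu})=3\,\E\,\mathcal E(z^{uv})-6\,\E\,\mathcal E\big(\E[z^{uv}\mid u]\big)\le3(r-2).
\]
The three arcs of a copy form a directed triangle. Therefore
\[
(r-2)\pi_3(N)+(2r+2)\Lambda_F(\mathrm{unif})\le3(r-2),
\]
and letting $N\to\infty$ proves the claim.
\end{proof}

With a fixed alphabet, a single entry no longer reveals a label. We recover labels from the entries joining a node to a small distinguishing set, a device used in the work on random graphs \citep{fhl,yuster,fsw}.

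\begin{lem}[Random networks]\label{lem:random}
Fix $c\ge2$. Let $G$ be an undirected network on $[r]$ with independent uniform entries in $[c]$. With probability tending to one as $r\to\infty$, it satisfies \eqref{eq:star} for every $m$ with $r/c+3c\sqrt{r\log r}\le m\le r$.
\end{lem}
\begin{proof}
Put $t=\sqrt{2r\log r}$, $s=\lceil\log^2r\rceil$ and $k=\lceil r^{2/3}\rceil$, and take $r$ large. For convenience set all diagonal entries of $F$ and $G$ equal to $1$.

\emph{Step 1: properties of $G$.} With probability tending to one, the following hold.
\begin{enumerate}
\item[(G1)] For any $i\le3$ distinct nodes, at most $rc^{-i}+t$ other nodes have any prescribed list of entries to them.
\item[(G2)] If $a_1,\dots,a_s$ are distinct, and $b_1,\dots,b_s$ lie outside $\{a_1,\dots,a_s\}$ with repetitions allowed, then $G(a_i,a_j)\ne G(b_i,b_j)$ for at least a third of the pairs $i<j$.
\end{enumerate}
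Indeed, by Hoeffding's inequality each of the $O(r^3)$ requirements in (G1) fails with probability at most $r^{-4}$. Conditioning on the entries among the $b_i$ shows that each of the at most $r^{2s}$ requirements in (G2) fails with probability at most $\exp(-\binom s2/18)$.

Fix such a $G$. By (G1), two different rows agree in at most $r/c+ct+2$ positions. We also have the following property.
\begin{enumerate}
\item[(G3)] There are no sets $C\subset M\subseteq[r]$ with $|M|=m$ and $2\le|C|\le m-1$ such that $G(y,\cdot)$ is constant on $C$ for each $y\in M\setminus C$.
\end{enumerate}
To see this, apply (G1). If $|C|=2$, it gives $m\le r/c+ct+2$. If $|C|=m-1$, it gives $m\le r/c+t+1$. Otherwise, three nodes of $C$ give $m-|C|\le r/c^2+ct$, and two nodes of $M\setminus C$ give $|C|\le r/c^2+t$, so that $m\le r/c+(c+1)t$. Each conclusion contradicts the assumption on $m$.

\emph{Step 2: copies through a pair.} Suppose $(F,w)$ is a counterexample. For $u\in V$, $a\in[r]$ and $\phi:V\to[r]$, define an $r$-partite graph on $V$ by joining $v$ and $v'$ when
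\begin{gather*}
\phi(v)\ne\phi(v'),\qquad F(v,v')=G(\phi(v),\phi(v')),\\
F(u,v)=G(a,\phi(v)),\qquad F(u,v')=G(a,\phi(v')).
\end{gather*}
Let $t_2$ be its edge probability under $w$, and let $x^\phi$ be the law of $\phi(v_1)$. Define
\[
\epsilon(u,a)=\min_\phi\max\{1-t_2,\ \|x^\phi-\mathrm{unif}\|^2\}.
\]
We claim that, for all $u$, $v$ and $a$,
\begin{equation}\label{eq:key}
\Pr\{(u,v,v_3,\dots,v_m)\text{ is a copy with a labelling }\ell(u)=a\}\le r^{4k}\pi_me^{-\epsilon(u,a)r/(2c^2)}.
\end{equation}

In such a copy, any two rows of $G$ differ on at least $m-4-r/c-ct\ge\sqrt r$ of the labels $\ell(v_3),\dots,\ell(v_m)$. Choose $k$ of these labels independently and uniformly. They fail to distinguish some pair of rows with probability at most $r^2e^{-k/\sqrt r}<1$. So there is a set $I\subseteq\{3,\dots,m\}$ of size $k$ whose labels distinguish all rows of $G$.

There are at most $r^{2k}$ choices of $I$ and of such labels $(\ell_i)_{i\in I}$. Fix one, and condition on $(v_i)_{i\in I}$. For $y\in V$ let $\phi(y)$ be the unique $b$ with $G(b,\ell_i)=F(y,v_i)$ for all $i\in I$, or $1$ if there is no such $b$. Any labelling that extends our choice agrees with $\phi$ on the remaining $j=m-k-2\ge r/(2c)$ draws. Those draws must therefore form a clique in the graph defined above, and in particular have distinct values of $\phi$.

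Since $\pi_2^{-j/2}\le2$, parts (b) and (c) of Lemma~\ref{lem:draws} bound the conditional probability by
\[
\pi_j\min\Big\{2e^{-(1-t_2)j/2},\ (r+1)e^{-2j^2\|x^\phi-\mathrm{unif}\|^2/r}\Big\}\le(r+1)\pi_je^{-\epsilon(u,a)r/(2c^2)}.
\]
Finally $\pi_j\le r^{k+2}\pi_m$, and summing over the choices proves \eqref{eq:key}.

\emph{Step 3: each node has one plausible label.} Let $g(u)$ minimize $\epsilon(u,\cdot)$. Average \eqref{eq:key} over $v$, sum over $a$, and use \eqref{eq:degree} and $p>\pi_m$. This gives
\[
\epsilon(u,g(u))\le2c^2(4k+1)(\log r)/r\le r^{-1/4}.
\]
Put $\eta=10^{-4}$. We claim that $\epsilon(u,a)>\eta$ whenever $a\ne g(u)$. Suppose not, and let $\phi$ and $\psi$ attain $\epsilon(u,g(u))$ and $\epsilon(u,a)$. Comparison with $F(v_1,v_2)$ shows that
\begin{equation}\label{eq:agree}
\Pr\{G(\phi(v_1),\phi(v_2))\ne G(\psi(v_1),\psi(v_2))\}\le r^{-1/4}+\eta<1/5000.
\end{equation}

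Assume that $w\{\phi\ne\psi\}\ge1/10$. Averaging over subsets of $[r]$, we find $B$ such that $Z=\{\phi\in B,\ \psi\notin B\}$ has mass at least $1/40$. Draw $s$ nodes independently from $w(\cdot\mid Z)$. Their values of $\phi$ are distinct except with probability at most $1600s^2r^{-1/4}=o(1)$. By (G2), the probability in \eqref{eq:agree} is then at least $(1/3-o(1))/1600$, a contradiction.

Thus $w\{\phi\ne\psi\}<1/10$. With probability at least $9/10-\eta-r^{-1/4}$ we then have
\[
G(g(u),\phi(v_1))=F(u,v_1)=G(a,\psi(v_1))=G(a,\phi(v_1)).
\]
But $\|x^\phi-\mathrm{unif}\|\le r^{-1/8}$, and rows $g(u)$ and $a$ agree in a fraction at most $1/c+o(1)$ of the positions. This contradiction proves the claim.

\emph{Step 4: conclusion.} By \eqref{eq:key}, the probability that $(u,v,v_3,\dots,v_m)$ is a copy with a labelling that mislabels $u$ is at most
\[
\rho=r^{4k+1}\pi_me^{-\eta r/(2c^2)}=o(\pi_m/r^2).
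\]
This gives condition (i) of Lemma~\ref{lem:partition}.

If a stray copy had no defective pair, some level set of $g$ in it would have between $2$ and $m-1$ nodes. Every other node of the copy would have a constant entry to that set, contrary to (G3). So every stray copy contains a defective pair. Every labelling mislabels an endpoint of that pair, and hence
\[
\Pr(\text{stray})\le\binom m2\,2\rho\,\delta\le\pi_m\delta\le\lambda\delta.
\]
This is (ii), contradicting Lemma~\ref{lem:partition}.
\end{proof}

When $K$ and $R$ are powers of two, the bound on $\|H-U\|$ in the last lemma is due to \citet{gg}, who also use the number of collisions. The passage to mixtures by Schur concavity follows \citet{df}.

\begin{lem}[Balanced urns]\label{lem:urn}
Suppose that $2\le K\le m^2$, that $K$ divides $R$, and that $2m\sqrt K\le R$. Let $H$ and $U$ be the laws of the colours $Z_1,\dots,Z_m$ drawn without and with replacement from an urn with $R/K$ balls of each of $K$ colours. There is an absolute constant $\kappa\in(0,1]$ such that every mixture $Q$ of i.i.d.\ laws on $[K]^m$ satisfies
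\[
\|H-Q\|\ge\|H-U\|\ge\kappa m\sqrt K/R.
\]
\end{lem}
\begin{proof}
The ratio $H/U$ is proportional to $\prod_a(R/K)_{N(a)}$, where $N(a)$ counts colour $a$. Moving one unit from a larger count to a smaller one cannot decrease this product. So the indicator of $A=\{H>U\}$ is Schur concave in the counts. By \citet{rinott}, the expectation of a Schur concave function of multinomial counts is Schur concave in the cell probabilities. Thus $Q(A)\le U(A)$, which proves the first inequality.

Put $\tau=m/\sqrt K\ge1$ and $\theta=m\sqrt K/R\le1/2$. Let $C$ denote absolute constants. The statistic $W=\sum_{i<j}(\mathbf 1\{Z_i=Z_j\}-1/K)$ satisfies
\[
\E_UW-\E_HW=\binom m2\frac{K-1}{K(R-1)}\ge\frac{\theta\tau}8.
\]

We next show that $\E W^4\le C\tau^4$ under both laws. Let $N_j(a)$ count colour $a$ in the first $j$ draws, and let $\E_j$ denote expectation given those draws. Put
\[
S_j=\sum_a(N_j(a)-j/K)^2,\qquad\xi_j=N_j(Z_{j+1})-j/K,
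\]
so that $W=\sum_{j<m}\xi_j$. Under $U$, the variable $\sqrt{S_j}$ has mean at most $\sqrt j$ and changes by at most $\sqrt2$ when one draw changes. The bounded differences inequality gives $\E S_j^4\le Cj^4$. The binomial fourth moment gives $\E(N_j(a)-j/K)^4\le j/K+3(j/K)^2$.

Both bounds also hold under $H$, by the convex comparison of \citet{hoeffding}. Indeed, couple the samples so that the distinct balls drawn with replacement are the first balls drawn without replacement. Given the unordered set of $j$ balls drawn without replacement, each appears once on average in the other sample, and Jensen's inequality applies.

Under either law each colour has conditional probability at most $2/K$ at every draw, since $m\le R/2$. Hence $\E_j\xi_j^2\le2S_j/K$, and
\[
\E\Big(\sum_j\E_j\xi_j^2\Big)^2\le C\tau^4,\qquad\sum_j\E\xi_j^4\le2m\Big(\frac mK+\frac{3m^2}{K^2}\Big)\le8\tau^4.
\]
By Rosenthal's martingale inequality \citep[Theorem 2.12]{hh}, the fourth moment of $\sum_j(\xi_j-\E_j\xi_j)$ is at most a constant times the sum of these two quantities. The drift $\E_j\xi_j$ is zero under $U$ and equals $-S_j/(R-j)$ under $H$. Its sum has $L^4$ norm at most $Cm^2/R\le C\tau$. This proves $\E W^4\le C\tau^4$.

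Finally, \eqref{eq:stam} gives
\[
\sum\frac{(H-U)^2}{H+U}\le2\sum(\sqrt H-\sqrt U)^2\le2D(H\,\|\,U)\le2\theta^2,
\]
where the sums run over $[K]^m$. By H\"older's inequality,
\begin{align*}
\frac{\theta\tau}8&\le\Big(\sum|H-U|\Big)^{1/2}\Big(\sum\frac{(H-U)^2}{H+U}\Big)^{1/4}\Big(\sum(H+U)W^4\Big)^{1/4}\\
&\le C\|H-U\|^{1/2}\theta^{1/2}\tau.
\end{align*}
Therefore $\|H-U\|\ge\kappa\theta$.
\end{proof}

\end{document}
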